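# Learning causal Bayes nets from a constant number of untargeted imperfect experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions that can fail are usually treated as a nuisance. We show that failure can reduce the number of experiments needed for causal discovery from linear to constant. Consider a causal Bayesian network on $n$ observed variables with $r$ values each and positive conditional probabilities. An *untargeted* experiment tries to set every variable to the same value. Each attempt succeeds with an unknown probability, and successes are not recorded. We prove that observational data and $2r$ such experiments, one per value at each of two doses, determine every such network. Neither faithfulness nor genericity is assumed. In contrast, any adaptive method using perfect interventions needs $n/2$ experiments when $r\ge3$, and $\Omega(n/\log n)$ when $r=2$. For a bounded number of parents, we give a polynomial time algorithm that uses $O(\log n)$ samples in total. For bounded degree and edge strength $\gamma$, it uses $O(\gamma^{-4}\log n)$ samples, which is optimal among fixed designs of constant size.

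## 1 Introduction

**Motivation.** Bello and Honorio [1] distinguish an *intervention*, which is a choice of variables, from an *experiment*, which also fixes their values. Each experiment is a separate condition to be prepared in a laboratory, so their number is a natural cost. The path and transitive queries of [1] learn a discrete causal Bayesian network (CBN) with $n$ variables and at most $t$ parents per variable from $O(n^22^t)$ experiments. The same paper considers interventions that succeed only with some probability, and bounds the extra *samples* that this costs.

We ask what failure does to the number of *experiments*. It makes that number independent of $n$, and it removes the need to target any variable. For binary variables, five data sets suffice: the untreated system, a nonspecific inhibitor at two doses, and a nonspecific activator at two doses.

Such an experiment is a mixture of $2^n$ perfect experiments. However, the components overlap, their weights are unknown, and the samples are unlabeled. Every mechanism changes at once, so the interventional Markov equivalence class [15] is just the observational one. Slightly smaller designs do in fact fail (Appendix A).

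**Related work.** With perfect interventions, a logarithmic number of target sets is sufficient and in the worst case necessary [3]; see [7] for latent variables. As noted in [1], one target set may require exponentially many experiments. Mazaheri et al. [10] weaken faithfulness and use $O(n^2)$ perfect interventions.

Eberhardt and Scheines [4] show that, under faithfulness, one round of simultaneous soft interventions identifies the graph. Their method varies and records an independent intervention variable for each node, so it uses many settings. The failure model we use is the unreliable intervention of Eaton and Murphy [2]. Unlabeled mixtures of interventions have been disentangled when the network is known [9], and for linear Gaussian models with a fixed number of components [8].

The closest results use a constant number of environments in which the noise distributions change. Three environments suffice for linear models [14]. Montagna [11] proves the same for smooth invertible models with Gaussian noise, assuming a faithful Jacobian and rescalings that differ from node to node. See also [6, 12] for bijective mechanisms and further results in this direction. These arguments do not apply to arbitrary probability tables. To our knowledge, no bound independent of $n$ was known for general discrete networks.

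**Remark 1.** We count experiments as in [1]. All samples from one experiment are i.i.d. and carry no further label. Observational data are available to every method and are not counted.

**Contributions.** We prove that $2r$ untargeted experiments identify the graph, the probability tables and the success probabilities, with no exceptional parameters (Theorem 1). We give a finite-sample algorithm (Theorem 2). We show that perfect experiments cannot achieve a comparable count (Theorem 3), and that our numbers of experiments and samples have the right order (Theorem 4). Table 1 summarizes the results.

The comparison with [1] involves a trade. We drop faithfulness, targeting and adaptivity. In exchange, we need positivity, joint observation of the variables and no latent confounders, and the exponent of our running time grows with $t$.

*Table 1. The first row is as reported in [1]. The second row places no bound on $t$. In the third row, the last two columns treat $r$, $t$ and the constants $\eta,\gamma$ of Section 2.1 as fixed.*

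| Method | Interventions | # of experiments | Values observed | Time |
|---|---|---|---|---|
| Queries of [1] | perfect | $O(n^22^t)$ | $O(n^22^t\log nr)$ | $O(n^22^t\log nr)$ |
| Any method (Thm. 3) | perfect | $\ge n/2$ for $r\ge3$ | | |
| Thms. 1 and 2 | imperfect, untargeted | $2r$ | $O(n\log n)$ | $O(n^{2t+2}\log n)$ |
| Any fixed design (Thm. 4) | imperfect | $\ge r-1$ | | |

## 2 Preliminaries

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $n$ nodes, and let $\pi(a)$ be the parent set of node $a$. Each variable $X_a$ takes values in $D=\{0,\dots,r-1\}$, where $r\ge2$. A CBN has a conditional probability table (CPT) $P_a$ for each node, and observational distribution $P(x)=\prod_aP_a(x_a\mid x_{\pi(a)})$. Each node also has an unknown *success probability* $\phi_a\in(0,1)$.

**Definition 1 (Imperfect experiment).** An experiment consists of a set $A\subseteq V$, a value $v_a$ for each $a\in A$, and a dose $\theta\in(0,1]$. It replaces the CPT of each $a\in A$ by
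$$\theta\phi_a\,\mathbb 1[x_a=v_a]+(1-\theta\phi_a)\,P_a(x_a\mid x_{\pi(a)}).\tag{1}$$
A *perfect* experiment has $1$ in place of $\theta\phi_a$.

Thus attempts succeed independently, and halving the dose halves the chance of success. After a failure, the variable follows its own mechanism. This last point, which [1] leaves unspecified, follows [2].

**Definition 2 (Untargeted design).** Let $Q_{v,\theta}$ be the distribution under the experiment with $A=V$, all $v_a=v$, and dose $\theta$. The untargeted design consists of the $2r$ experiments with $v\in D$ and $\theta\in\{\frac12,1\}$. We also write $Q_{v,0}=P$.

A set $U\subseteq V$ is *ancestral* if it contains the parents of all its nodes. In that case, the marginal of $Q_{v,\theta}$ on $U$ is the distribution of the same experiment on the subnetwork induced by $U$.

**Definition 3 (Sink query).** Let $U$ be ancestral and $j\in U$. The sink query $(j,U)$ returns $\pi(j)$ if $j$ has no child in $U$, and rejects otherwise.

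**One dose, or one value, does not identify the graph.** With a single dose, all $r$ values can fail to orient one edge. With a single value, all doses can fail to orient a binary triangle. Both examples are in Appendix A.

### 2.1 Assumptions

**Assumption 1 (Causal sufficiency).** The data come from a CBN on the observed variables, and experiments act as in (1).

**Assumption 2 (Positivity).** For some $\eta>0$, all CPT entries are at least $\eta$, and all $\phi_a\in[\eta,1-\eta]$.

**Assumption 3 (No idle edges).** For some $\gamma>0$ and every edge $(i,j)$, two assignments $z,z'$ of $\pi(j)$ that differ only at $i$ satisfy $\|P_j(\cdot\mid z)-P_j(\cdot\mid z')\|_\infty\ge\gamma$.

Assumption 3 only says that each table depends on each of its arguments. Effects may cancel along paths, or appear in a single context. The gap that [1, Theorem 3] uses for transitive edges is a lower bound on the best $\gamma$ here.

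Positivity cannot simply be dropped. If two root variables always equal $2$, no untargeted experiment ever gives them the values $(0,1)$.

## 3 Algorithms and Sample Complexity

### 3.1 Algorithm for Learning the Full Network

We remove sinks one at a time, as is standard for structural equation models [5, 13].

**Algorithm 1.** Set $U=V$. While $U$ is nonempty, find $j\in U$ whose sink query $(j,U)$ does not reject, record the returned parents, and delete $j$ from $U$.

The set $U$ stays ancestral, so correct answers yield $G$, including its transitive edges. It remains to recognize a sink.

For an assignment $y$ of $U\setminus\{j\}$, let $p(x\mid y)$ and $q_{v,\theta}(x\mid y)$ be the conditional probabilities of $X_j=x$ under $P$ and $Q_{v,\theta}$. If $j$ is a sink, they are related by (1). We measure the failure of this relation by
$$\Delta(j,U)=\min_{\psi\in[\eta,1-\eta]}\ \max_{v,\theta,x,y}\left|\log\frac{q_{v,\theta}(x\mid y)}{\theta\psi\,\mathbb 1[x=v]+(1-\theta\psi)\,p(x\mid y)}\right|,\tag{2}$$
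where $(v,\theta)$ ranges over the untargeted design. The main step of the paper is that the contributions of the children of $j$ cannot cancel in (2).

**Proposition 1.** *Let $U$ be ancestral, and let $j\in U$ have $k$ children in $U$. If $k=0$, then $\Delta(j,U)=0$. If $k\ge1$, then $\Delta(j,U)\ge c\gamma^2$, where $c>0$ depends only on $r,\eta,k$.*

All proofs are in Appendix B. For $r\ge3$, a third value neutralizes all children but the first, and the two doses then impose incompatible equations on that child. For $r=2$ there is no spare value. We instead follow the conditional odds of $X_j$ through all the children, and obtain a product of factors that are each at least one.

**Theorem 1.** *Suppose two CBNs, with their success probabilities, satisfy Assumptions 1–3. If they have the same observational distribution and the same $2r$ distributions under the untargeted design, then they have the same DAG, the same CPTs and the same success probabilities.*

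The theorem places no bound on the degrees, and $\eta$ and $\gamma$ need not be known.

### 3.2 Noisy Sink Query Algorithm

The quantity (2) conditions on all other variables, so we do not estimate it directly. Suppose every node has at most $t$ parents, and let $\hat Q_{v,\theta}$ be the empirical distributions. The following test uses marginals of at most $2t+1$ variables.

**Algorithm 2 (Noisy sink query).** *Input:* $j$, $U$, the constants $t,\eta,\gamma$, and a tolerance $\varepsilon$.

1. For each $S\subseteq U\setminus\{j\}$ with $|S|\le t$, and each $\psi$ in an $\varepsilon$-net of $[\eta,1-\eta]$, look for a CPT $R(x\mid z_S)$ with entries at least $\eta$ such that
$$\big|\hat Q_{v,\theta}(X_j=x,X_{S\cup T}=z)-R_{v,\theta}(x\mid z_S)\,\hat Q_{v,\theta}(X_{S\cup T}=z)\big|\le3\varepsilon.\tag{3}$$
Here $R_{v,\theta}(x\mid z_S)=\theta\psi\mathbb 1[x=v]+(1-\theta\psi)R(x\mid z_S)$. The inequality must hold for all $v,x,z$, all $\theta\in\{0,\frac12,1\}$, and all $T\subseteq U\setminus\{j\}$ with $|T|\le t$.
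2. If no such $(S,\psi,R)$ exists, reject.
3. Otherwise take any one. Return the nodes $i\in S$ for which changing $z_i$ alone can change an entry of $R$ by more than $\gamma/2$.

For fixed $S$ and $\psi$, each constraint confines one entry of $R$ to an interval. Feasibility is checked by intersecting the intervals and testing whether each row can sum to one.

**Theorem 2.** *Under Assumptions 1–3, suppose every node has at most $t$ parents and at most $k$ children, where $k=n$ is allowed. Let*
$$k^*=\min\{k,\ 4r^2\gamma^{-2}\eta^{-2t-2}\}.$$
*There is $c=c(r,t,\eta,k^*)>0$ such that the following holds with $\varepsilon=c\gamma^2$. For every $\delta\in(0,1)$, Algorithms 1 and 2 return $G$ with probability at least $1-\delta$, provided that*
$$m\ge\frac1{2\varepsilon^2}\ln\frac{2(2r+1)(nr+1)^{2t+1}}{\delta}$$
*samples are drawn from each of the $2r+1$ distributions. For fixed $r$ and $t$, the running time is $O(mn^{2t+2})$.*

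For fixed $r,t,\eta,\gamma$, the total sample size is therefore $O(\log(n/\delta))$, however many children a node has. If $k$ is also fixed, it is $O(\gamma^{-4}\log(n/\delta))$ uniformly in $\gamma$. The constant from our proof grows at least exponentially in $tk^*$, and we have not optimized it.

### 3.3 Lower Bounds

We first show that failure is essential to Theorem 1.

**Theorem 3.** *Let $n$ be even. Consider an adaptive randomized algorithm that receives $P$ and the exact joint distribution of each perfect experiment it chooses. Suppose it finds $G$ with probability greater than $\frac12$ for every CBN satisfying Assumptions 1–3 with $\eta=\gamma=\frac1{2r}$. Then in the worst case it uses at least $n/2$ experiments if $r\ge3$, and at least $n/(4\log_2(2n)+2)$ if $r=2$.*

For fixed $r\ge3$ this order is tight. Indeed, $nr$ perfect experiments suffice, because $P_a(x_a\mid x_{\pi(a)})=P(x)/P(x\mid do(X_a=x_a))$.

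The networks in the proof have large in-degree. Even for graphs with one edge, a fixed perfect design needs $\log_2n$ experiments, by the classical separation argument [3]. With fewer, two nodes are clamped in exactly the same experiments, and an edge between them cannot be oriented.

**Theorem 4.** *Fix a list of $M$ imperfect experiments, targeted or not.*

1. *If $M\le r-2$, two CBNs with different DAGs satisfy Assumptions 1–3 and agree on $P$ and on all $M$ experiments.*
2. *Let $(r+1)^M\le\sqrt n$ and $\gamma\le\frac1{4r}$. Consider the CBNs with $t=k=2$, $\eta=\frac1{2r}$, edge strength $\gamma$, and all $\phi_a=\frac12$. Recovering each of them with probability at least $\frac12$ from $P$ and these experiments requires $\Omega(r^{-4}\gamma^{-4}\log n)$ samples in total.*

Thus the factor $\gamma^{-4}$, in place of the $\gamma^{-2}$ of [1], is unavoidable for a fixed design of constant size.

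## 4 Extensions

**Equal success probabilities.** For $r\ge3$, the second dose is needed only because the $\phi_a$ may differ.

**Proposition 2.** *If $r\ge3$ and the $\phi_a$ share one unknown value, Theorems 1 and 2 hold with only the $r$ experiments $Q_{v,1}$.*

By Theorem 4, this is within one experiment of the best fixed design.

**Unequal domains.** Suppose $X_a$ takes values in $\{0,\dots,r_a-1\}$, with $2\le r_a\le r$. For each size $s$, run the $2s$ experiments of Definition 2 on the set $\{a:r_a=s\}$, leaving the other variables alone.

**Proposition 3.** *Theorems 1 and 2 hold for this design, which has fewer than $r(r+1)$ experiments. In Theorem 2, the count $2r+1$ becomes $r(r+1)$.*

## 5 Future Work

Our results do not cover latent confounders. They also leave open whether the running time can be made $f(t)\,n^{O(1)}$ with a number of experiments independent of $n$.

Finally, (1) assumes that the dose scales the *probability* of success. If it scales the *odds* instead, the first example of Appendix A is unidentifiable at every dose. It would be useful to characterize the dose-response laws for which Theorem 1 holds.

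## References

[1] K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. *NeurIPS*, 2018. arXiv:1706.00754.

[2] D. Eaton and K. Murphy. Exact Bayesian structure learning from uncertain interventions. *AISTATS*, 2007.

[3] F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.

[4] F. Eberhardt and R. Scheines. Interventions and causal inference. *Philosophy of Science*, 74(5), 2007.

[5] A. Ghoshal and J. Honorio. Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. *NeurIPS*, 2017.

[6] K. Jalaldoust, S. Salehkaleybar and N. Kiyavash. Multi-domain causal discovery in bijective causal models. *CLeaR*, 2025.

[7] M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

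[8] A. Kumar, K. Shiragur and C. Uhler. Learning mixtures of unknown causal interventions. *NeurIPS*, 2024.

[9] A. Kumar and G. Sinha. Disentangling mixtures of unknown causal interventions. *UAI*, 2021.

[10] B. Mazaheri, J. Zhang and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. *UAI*, 2026. arXiv:2607.11816.

[11] F. Montagna. On the identifiability of causal graphs with the invariance principle. *ICLR*, 2026. arXiv:2510.13583.

[12] F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

[13] J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

[14] D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

[15] K. Yang, A. Katcoff and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

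## Appendix A Examples

### A.1 Example for the Use of Two Doses

Take two nodes with $\phi_1>\phi_2$. Put $\rho_a=\phi_a/(1-\phi_a)$ and $\kappa=\rho_2/\rho_1\in(0,1)$. Let $X_1$ be uniform, and let
$$P_2(x_2\mid x_1)=\kappa/r+(1-\kappa)\mathbb 1[x_1=x_2].$$
With $w(x)=\rho_1\mathbb 1[x=v]+1/r$, we have
$$Q_{v,1}(x_1,x_2)\propto\kappa\,w(x_1)w(x_2)+(1-\kappa)\,w(x_1)\mathbb 1[x_1=x_2].$$
This is symmetric in $(x_1,x_2)$ for every $v$, and so is $P$. Exchanging the two nodes, together with their success probabilities, reverses the edge and preserves all the data.

### A.2 Example for the Use of Both Binary Values

Take three binary nodes with equal success probabilities. Let $P_1(0)=\frac12$, $P_2(0\mid0)=\frac14$ and $P_2(0\mid1)=\frac12$. Let $P_3(0\mid x_1x_2)$ equal $\frac12,\frac23,\frac14,\frac12$ for $x_1x_2=00,01,10,11$.

Try to set all nodes to $0$, with any success probability $\alpha=1-\beta$. Then
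$$Q(001)=Q(100)=(\alpha+\tfrac\beta2)(\alpha+\tfrac\beta4)\tfrac\beta2,\qquad Q(011)=Q(110)=(\alpha+\tfrac\beta2)\tfrac{\beta^2}4.$$
The other four strings are palindromes. Exchanging nodes $1$ and $3$ therefore reverses every edge and preserves the distribution at every dose, including zero.

## Appendix B Detailed Proofs

### B.1 Proof of Proposition 1

If $k=0$, then $p(\cdot\mid y)$ is the CPT of $j$ and $q_{v,\theta}(\cdot\mid y)$ is given by (1). Taking $\psi=\phi_j$ gives $\Delta(j,U)=0$.

Let $k\ge1$. Write $\Delta=\Delta(j,U)$, and let $\psi$ attain the minimum in (2). We must show that $\gamma^2=O(\Delta)$, where all implicit constants depend only on $r,\eta,k$. Since $\gamma\le1$, we may assume $\Delta\le1$.

Write $A\approx B$ for $|A-B|=O(\Delta)$. The CPT entries, the numbers $\phi_a,\psi,1-\phi_a,1-\psi$, and $p(x\mid y)\ge\eta^{k+1}$ all lie between positive constants. Hence the sums, products, quotients and square roots taken below preserve $\approx$.

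Fix a topological order of $U$. The letter $c$ denotes a child of $j$. Given $y$, put
$$u(x)=P_j(x\mid y),\qquad K_c(w\mid x)=P_c(w\mid X_j=x,\,y).$$
Note that $u$ and $K_c$ depend only on entries of $y$ that precede $c$. By Bayes' rule,
$$p(x\mid y)\propto u(x)\prod_cK_c(y_c\mid x).\tag{4}$$

For a dose $\theta$, let $\rho_a=\theta\phi_a/(1-\theta\phi_a)$ and $\rho=\theta\psi/(1-\theta\psi)$. Experiment $(v,\theta)$ multiplies the CPT of $a$ by $(1-\theta\phi_a)\big(1+\rho_a\mathbb 1[x_a=v]/P_a(v\mid\cdot)\big)$. So, as a function of $x$, the ratio $q_{v,\theta}(x\mid y)/p(x\mid y)$ is proportional to
$$H(x)=\Big(1+\frac{\rho_j\mathbb 1[x=v]}{u(v)}\Big)\prod_{c:\,y_c=v}\Big(1+\frac{\rho_c}{K_c(v\mid x)}\Big).$$
By (2), for all $v,\theta,y,x,x'$,
$$\frac{H(x)}{H(x')}\approx\frac{1+\rho\,\mathbb 1[x=v]/p(v\mid y)}{1+\rho\,\mathbb 1[x'=v]/p(v\mid y)}.\tag{5}$$

**Case $r\ge3$.**

*Step 1: for every child $c$, every $y$, and all $x,x'\ne v$, we have $K_c(v\mid x)\approx K_c(v\mid x')$.*

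Give all children after $c$ a value other than $v$. This does not change $K_c$. Apply (5) once with $y_c=v$ and once with $y_c\ne v$. Both right sides equal $1$. Earlier children contribute the same factors in both cases, and later children contribute none. Dividing the two relations gives $1+\rho_c/K_c(v\mid x)\approx1+\rho_c/K_c(v\mid x')$, which proves the claim.

*Step 2: the form of the first child.*

Let $c$ now be the first child. By Assumption 3, fix the entries before $c$ so that two rows of $K=K_c$ differ by at least $\gamma$ in some entry. For each $v$, pick any $x\ne v$ and put $s_v=K(v\mid x)$. Let $d=1-\sum_vs_v$. The rows of $K$ sum to one, so Step 1 gives
$$K(v\mid x)\approx s_v+d\,\mathbb 1[x=v].$$
Thus $\gamma\le|d|+O(\Delta)$, and it suffices to prove $d^2\approx0$.

*Step 3: one equation for each dose.*

Fix $\theta$ and three distinct values $v,v',w$. Set $y_c=v$, and give every other child the value $w$. Put
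$$\lambda=K(v\mid v)/s_v,\qquad A=\rho_j/u(v),\qquad B=\rho_c/s_v.$$
By (4) and Step 1, $p(v\mid y)/p(v'\mid y)\approx\lambda\,u(v)/u(v')$. No child has value $v'$, so (5) for experiment $(v',\theta)$ gives $\rho/p(v'\mid y)\approx\rho_j/u(v')$. Together these give $\rho/p(v\mid y)\approx A/\lambda$.

Now (5) for experiment $(v,\theta)$, with $x=v$ and $x'=v'$, reads
$$(1+A)\,\frac{1+B/\lambda}{1+B}\approx1+A/\lambda.$$
Clearing the denominator gives $(A-B)(1-1/\lambda)\approx0$. Since $1-1/\lambda\approx d/K(v\mid v)$, this means
$$d\,\big(s_v-u(v)\rho_c/\rho_j\big)\approx0.$$
This holds for every $v$. Summing over $v$ gives $d\,(1-d-\rho_c/\rho_j)\approx0$. Since $1-\rho_c/\rho_j=(1-\phi_c/\phi_j)/(1-\theta\phi_c)$, we obtain
$$d^2(1-\theta\phi_c)\approx d\,(1-\phi_c/\phi_j).\tag{6}$$
The right side does not depend on $\theta$. Subtracting (6) at the two doses gives $d^2\phi_c/2\approx0$, as required.

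**Case $r=2$.**

Define the odds
$$o_j=\frac{u(1)}{u(0)},\qquad o(y)=\frac{p(1\mid y)}{p(0\mid y)},\qquad f_c=\frac{K_c(1\mid0)}{K_c(0\mid0)},\qquad g_c=\frac{K_c(1\mid1)}{K_c(0\mid1)}.$$
For $v=0$ and $v=1$, relation (5) becomes
$$\frac{1+\theta\phi_jo_j}{1-\theta\phi_j}\prod_{c:\,y_c=0}\frac{1+\theta\phi_cf_c}{1+\theta\phi_cg_c}\approx\frac{1+\theta\psi\,o(y)}{1-\theta\psi},\tag{7}$$
$$\frac{1+\theta\phi_j/o_j}{1-\theta\phi_j}\prod_{c:\,y_c=1}\frac{1+\theta\phi_c/g_c}{1+\theta\phi_c/f_c}\approx\frac{1+\theta\psi/o(y)}{1-\theta\psi}.\tag{8}$$

We use the two doses through the following fact. Suppose bounded real numbers satisfy $(1+\theta A)(1+\theta B)\approx(1+\theta A')(1+\theta B')$ at $\theta=\frac12$ and $\theta=1$. Then
$$A+B\approx A'+B',\qquad AB\approx A'B',\qquad(B'-A)(B'-B)\approx0.\tag{9}$$
The first two relations follow by solving for the coefficients of $\theta$ and $\theta^2$. They imply the third, because $(B'-A)(B'-B)=B'^2-(A+B)B'+AB$.

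Let $c_1,\dots,c_k$ be the children in order. Choose $\bar y$ so that all children equal $0$ and $|K_{c_1}(1\mid0)-K_{c_1}(1\mid1)|\ge\gamma$. This is possible because no parent of $c_1$ is a child of $j$. Write $f_i,g_i$ for the odds of $c_i$ at $\bar y$, and put $\alpha_i=\phi_{c_i}$.

For $0\le i\le k$, let $y^i$ be $\bar y$ with $c_{i+1},\dots,c_k$ switched to $1$, so that $y^k=\bar y$. For $1\le i\le k$, let $z^i$ be $\bar y$ with only $c_i$ switched to $1$. The odds of $c_i$ are still $f_i,g_i$ at $z^i$ and at every $y^l$ with $l\ge i$. Put
$$a_i=\psi\,o(y^i),\qquad b=\phi_j/o_j.$$

*Step 1: the endpoints.*

At $y^0$ the product in (7) is empty, so
$$(1+\theta\phi_jo_j)(1-\theta\psi)\approx(1+\theta a_0)(1-\theta\phi_j).$$
The third relation of (9) gives $\psi\approx\phi_j$. The first then gives $a_0\approx\phi_jo_j$.

At $\bar y$ the product in (8) is empty, so $o(\bar y)\approx o_j$. Using the definition of $a_k$, and (4), we conclude that
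$$a_k\approx a_0,\qquad\prod_{i=1}^k\frac{1+f_i}{1+g_i}\approx1.\tag{10}$$

*Step 2: one child at a time.*

Dividing (7) at $y^i$ by (7) at $y^{i-1}$ gives
$$(1+\theta a_{i-1})(1+\theta\alpha_if_i)\approx(1+\theta a_i)(1+\theta\alpha_ig_i).$$
By (9),
$$a_i\approx a_{i-1}f_i/g_i,\qquad(f_i-g_i)(a_{i-1}-\alpha_ig_i)\approx0.\tag{11}$$
Next, (8) at $z^i$, together with $\psi\approx\phi_j$, gives
$$(1+\theta b)(1+\theta\alpha_i/g_i)\approx\big(1+\theta\psi/o(z^i)\big)(1+\theta\alpha_i/f_i).$$
By (9), $(f_i-g_i)(\alpha_i-bf_i)\approx0$. Combining this with (11) eliminates the unknown $\alpha_i$:
$$(f_i-g_i)(a_{i-1}-bf_ig_i)\approx0.$$

Put $\mu_i=\sqrt{a_i/b}$ and $h_i=\sqrt{f_ig_i}$. We have shown that $\mu_i\approx\mu_{i-1}f_i/h_i$ and $(f_i-g_i)(\mu_{i-1}-h_i)\approx0$. Since $|f_i-h_i|\le|f_i-g_i|$,
$$\Big(1+\frac{\mu_{i-1}f_i}{h_i}\Big)(1+h_i)-(1+f_i)(1+\mu_{i-1})=\frac{(f_i-h_i)(\mu_{i-1}-h_i)}{h_i}\approx0.$$
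Therefore
$$\frac{1+f_i}{1+h_i}\approx\frac{1+\mu_i}{1+\mu_{i-1}}.\tag{12}$$

*Step 3: no cancellation.*

The right side of (12) telescopes, and $\mu_k\approx\mu_0$ by (10). Hence $\prod_i(1+f_i)/(1+h_i)\approx1$. Square this and divide by the product in (10):
$$1\approx\prod_{i=1}^k\frac{(1+f_i)(1+g_i)}{(1+h_i)^2}=\prod_{i=1}^k\left(1+\frac{(\sqrt{f_i}-\sqrt{g_i})^2}{(1+h_i)^2}\right).$$
Every factor is at least one, so $(f_1-g_1)^2=O(\Delta)$. Finally, $|f_1-g_1|\ge\gamma$, because two odds differ by at least as much as the corresponding probabilities. ∎

### B.2 Proof of Theorem 1

Choose $\eta,\gamma>0$ valid for both networks, and let $j$ be a sink of the first. Then $\Delta(j,V)=0$. This quantity depends only on the shared distributions, so by Proposition 1, $j$ is also a sink of the second network.

In both networks, the CPT of $j$ equals $p(\cdot\mid y)$. By Assumption 3, the parents of $j$ are exactly the entries of $y$ on which this function depends. Also $1-\phi_j=q_{v,1}(x\mid y)/p(x\mid y)$ for $x\ne v$. So the two networks agree at $j$. The set $V\setminus\{j\}$ is ancestral in both, and induction on $n$ finishes the proof. ∎

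### B.3 Proof of Theorem 2

There are at most $(nr+1)^{2t+1}$ assignments to sets of at most $2t+1$ variables. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical probabilities are accurate to within $\varepsilon$ in all $2r+1$ distributions. We work on this event.

Let $U$ be ancestral. A sink $j$ of $U$ passes (3) with $S=\pi(j)$, $R=P_j$ and the net point closest to $\phi_j$. Conversely, if $(S,\psi,R)$ passes for some $j\in U$, then for all arguments in (3),
$$\big|Q_{v,\theta}(X_j=x,X_{S\cup T}=z)-R_{v,\theta}(x\mid z_S)\,Q_{v,\theta}(X_{S\cup T}=z)\big|\le5\varepsilon.\tag{13}$$

We derive two consequences of (13). Both use the fact that an assignment of $s$ variables has probability at least $\eta^s$ under $P$, and at least $\eta^{2s}$ under $Q_{v,\theta}$. This follows by generating the variables in topological order.

**Lemma 1.** *If (13) holds and $\varepsilon\le\gamma\eta^{t+1}/(20r^{2t})$, then $j$ has at most $4r^2\gamma^{-2}\eta^{-2t-2}$ children in $U$.*

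*Proof.* For each child $c$, Assumption 3 gives values $x,x',w_c$ and an assignment $z_c$ of the other parents of $c$ such that
$$P_c(w_c\mid x',z_c)-P_c(w_c\mid x,z_c)\ge\gamma.$$
Some set $J$, containing at least a fraction $r^{-2}$ of the children, shares one pair $(x,x')$. Define
$$\ell_c=\mathbb 1[X_{\pi(c)\setminus\{j\}}=z_c]\,\big(\mathbb 1[X_c=w_c]-P_c(w_c\mid x,z_c)\big),\qquad L=\frac1{|J|}\sum_{c\in J}\ell_c.$$
Each $\ell_c$ is bounded by $1$ in absolute value and depends on at most $t$ variables, none of which is $X_j$.

Under $P$, we have $\mathbb E[\mathbb 1[X_j=x']L]\ge\gamma\eta^t$. The variables $\mathbb 1[X_j=x]\ell_c$ are martingale differences in topological order, so they are orthogonal. Hence $\mathbb E\big|\mathbb 1[X_j=x]L\big|\le|J|^{-1/2}$.

Let $\Lambda=R(x'\mid X_S)/R(x\mid X_S)\le1/\eta$. Apply (13) with $\theta=0$ to each $\ell_c$, and then to each $\Lambda\ell_c$:
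$$\begin{aligned}\gamma\eta^t&\le\mathbb E[R(x'\mid X_S)L]+5\varepsilon r^{2t}\\&\le\mathbb E\big[\mathbb 1[X_j=x]\Lambda L\big]+10\varepsilon r^{2t}/\eta\\&\le|J|^{-1/2}/\eta+\gamma\eta^t/2.\end{aligned}$$
Thus $|J|\le4\gamma^{-2}\eta^{-2t-2}$. ∎

The next lemma is a quantitative form of the usual moment-matching argument for exponential families. We write $q_{v,0}=p$.

**Lemma 2.** *If (13) holds and $j$ has at most $k^*$ children in $U$, then for all $v,x,y$ and $\theta\in\{0,\frac12,1\}$,*
$$\big|\log q_{v,\theta}(x\mid y)-\log R_{v,\theta}(x\mid y_S)\big|\le C\varepsilon,$$
*where $C$ depends only on $r,t,\eta,k^*$.*

*Proof.* Fix $(v,\theta)$. Write $q=q_{v,\theta}$ and $\tilde R=R_{v,\theta}$. Let $g(x,y)=\log q(x\mid y)-\log\tilde R(x\mid y_S)$, and let $\|g\|=\max|g|$. The function $g$ depends on $y$ only through a set $W$ of at most $t(k^*+2)$ variables: $S$, the parents of $j$, its children, and their other parents.

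In $\bar g(x,y)=g(x,y)-g(0,y)$, the normalizing constant of Bayes' rule cancels. So $\bar g(x,\cdot)$ is a sum of functions of at most $t$ variables each. Expand it in the basis $\prod_{a\in T}\mathbb 1[y_a=z_a]$, where $T\subseteq W$ and all $z_a\ne0$. Only sets with $|T|\le t$ occur. By Möbius inversion, each coefficient is a signed sum of at most $2^t$ values of $\bar g$.

Let $Y=X_{U\setminus\{j\}}$, and take expectations under $Q_{v,\theta}$. Since $\sum_x(q-\tilde R)=0$, inequality (13) gives
$$\mathbb E\sum_x(q-\tilde R)\,g=\sum_x\mathbb E\Big[\big(\mathbb 1[X_j=x]-\tilde R(x\mid X_S)\big)\,\bar g(x,Y)\Big]\le C'\varepsilon\|g\|,$$
where $C'$ depends only on $r,t,k^*$.

By the mean value theorem, $(q-\tilde R)g\ge\min(q,\tilde R)\,g^2\ge\eta^{2k^*+2}g^2$. Every assignment of $W$ has probability at least $\eta^{2|W|}$. So the left side is at least $\eta^{2k^*+2+2|W|}\|g\|^2$, and the lemma follows. ∎

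*Proof of Theorem 2.* Take $c$ small enough for Lemma 1 to apply. A node $j$ that passes then has at most $k^*$ children in $U$. Lemma 2 at $\theta=0$ compares $R$ with $p$, and at the other doses it compares $R_{v,\theta}$ with $q_{v,\theta}$. Together these give $\Delta(j,U)\le2Cc\gamma^2$. For small enough $c$, Proposition 1 then shows that $j$ has no children in $U$.

Decrease $c$ so that also $C\varepsilon<\gamma/4$. By Lemma 2, $R(x\mid y_S)$ is within $C\varepsilon$ of $P_j(x\mid y)$ for all $x,y$. Changing a true parent can therefore change $R$ by more than $\gamma/2$, and in particular that parent lies in $S$. Changing any other variable cannot. So Algorithm 2 returns $\pi(j)$, and Algorithm 1 returns $G$.

Computing the marginals takes $O(mn^{2t+1})$ time. There are at most $n^2$ queries, and each takes $O(n^{2t}/\varepsilon)=O(mn^{2t})$ time. ∎

### B.4 Proof of Theorem 3

We use edges that act in a single context, as in the multiple-vertex example of [1].

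Split the nodes into $N=n/2$ pairs $(a_l,b_l)$. Let $f(0)=1$, $f(1)=-1$, and $f=0$ elsewhere. Let $x_{<l}$ denote the values of all earlier pairs, and fix an assignment $z^l$ of those pairs. A bit $\sigma_l$ selects one node of pair $l$ to be a uniform root. The parents of the other node are this root and all earlier pairs, and its CPT is
$$\frac1r\Big(1+\tfrac12f(x_{a_l})f(x_{b_l})\,\mathbb 1[x_{<l}=z^l]\Big).$$
These $2^N$ networks have distinct DAGs and the same $P$. They satisfy the assumptions with $\eta=\gamma=\frac1{2r}$.

Say that a perfect experiment *reads* pair $l$ if it clamps exactly one node of the pair, to a value in $\{0,1\}$, and all its clamps on earlier pairs agree with $z^l$. If it does not read pair $l$, the factors of that pair in the joint distribution do not depend on $\sigma_l$.

For $r\ge3$, take every $z^l=(2,\dots,2)$. An experiment then reads at most one pair.

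For $r=2$, draw the $z^l$ independently and uniformly. Suppose an experiment reads pairs $l_1<\dots<l_s$. Then each of these pairs contains a node and a value with which all later contexts in the list agree. There are at most $(4N)^s$ choices of pairs, nodes and values, and each has this property with probability $2^{-s(s-1)/2}$. The union bound is below one when $s>2\log_2(2n)+1$. So we can fix contexts for which every experiment reads at most $2\log_2(2n)+1$ pairs.

Now draw $\sigma$ uniformly. An algorithm that uses fewer experiments than claimed leaves some pair unread. The bit of that pair is uniform given everything the algorithm has seen. The algorithm therefore succeeds with probability at most $\frac12$. ∎

### B.5 Proof of Theorem 4

*Claim 1.* Take two nodes, and make all others isolated and uniform. For $a=1,2$, at least two values of $X_a$ are never attempted. Let $f_a$ equal $+1$ and $-1$ on two such values, and $0$ elsewhere. Consider
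$$P(x_1,x_2)=\big(1+\tfrac12f_1(x_1)f_2(x_2)\big)/r^2,$$
with the edge oriented either way.

In a given experiment, let $\alpha_a$ be the success probability of node $a$, which is $0$ if $a$ is not targeted. Let $w_a(x)=\alpha_a\mathbb 1[x=v_a]+(1-\alpha_a)/r$. Since $w_a=(1-\alpha_a)/r$ wherever $f_a\ne0$, both orientations give the distribution
$$w_1(x_1)w_2(x_2)+\frac{(1-\alpha_1)(1-\alpha_2)}{2r^2}f_1(x_1)f_2(x_2).$$

*Claim 2.* An experiment treats a node in one of $r+1$ ways. So at least $\sqrt n$ nodes are treated alike by every experiment. Form $L=\lfloor\sqrt n/3\rfloor$ disjoint triples from them, and make all other nodes isolated and uniform.

Put $F_{ab}=r\mathbb 1[x_a=x_b]-1$. On each triple, use
$$P_1=\frac1r,\qquad P_2=\frac{1+\gamma F_{12}}r,\qquad P_3=\frac{1+\gamma(F_{23}-F_{13})}r.$$
All entries are at least $\frac3{4r}$, and each of the three edges has strength $\gamma$.

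In any experiment, and under observation, the three nodes share a value $v$ and a success probability $\alpha\in[0,\frac12]$. Put $w(x)=\alpha\mathbb 1[x=v]+(1-\alpha)/r$ and $h(x)=(1-\alpha)/(r\,w(x))\in(0,1]$. Write $W=w(x_1)w(x_2)w(x_3)$. The triple has distribution
$$Q=W\,\big(1+\gamma h(x_2)F_{12}\big)\big(1+\gamma h(x_3)(F_{23}-F_{13})\big)\ge W/2.$$
The coefficient of $\gamma$ in $Q/W$ is
$$r\,h(x_2)\big(\mathbb 1[x_1=x_2]+\mathbb 1[x_2=x_3]\big)-r\,h(x_1)\mathbb 1[x_1=x_3]-h(x_2).$$
It is symmetric under exchanging $x_1$ and $x_3$. The coefficient of $\gamma^2$ is at most $r^2$ in absolute value.

Let $Q'$ be the distribution with nodes $1$ and $3$ exchanged. Then $|Q'-Q|\le2r^2\gamma^2W$, and so
$$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le8r^4\gamma^4.$$

Reverse one uniformly chosen triple. Comparing with the network in which no triple is reversed, $N$ samples carry at most $8r^4\gamma^4N$ nats of information about the choice. By Fano's inequality, success probability $\frac12$ requires $8r^4\gamma^4N\ge\frac12\ln L-\ln2$. ∎

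### B.6 Proof of Proposition 2

For $r\ge3$, the derivation of (6) uses only one dose. If $\phi_c=\phi_j$, the right side of (6) vanishes, so $d^2\approx0$. Proposition 1 therefore holds with (2) restricted to $\theta=1$. The proofs in B.2 and B.3 use the second dose only through Proposition 1. ∎

### B.7 Proof of Proposition 3

In (2) and (3), use dose $0$ in the comparison table for every experiment that does not target $j$. Sinks still have $\Delta=0$.

Suppose $j$ has a child $c$ with $r_c\ne r_j$. For the experiments that target $c$, the function $H$ has no factor for $j$, and the right side of (5) is $1$ for all $x,x'$. The argument of Step 1 in the case $r\ge3$ needs only that each child has a value other than $v$. It now gives $K_c(v\mid x)\approx K_c(v\mid x')$ for all $y,v,x,x'$. Hence $\gamma=O(\Delta)$.

Otherwise, all children have the same domain as $j$. The proof in B.1 then applies to the experiments on that domain size, since it varies only the values of $j$ and its children.

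So Proposition 1 holds in both cases. The proofs in B.2 and B.3 do not use equality of the domains. ∎
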